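# Algorithmic Trading Games with Partial Information Can Have No Pure Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traders who infer a latent drift from the price learn from a signal that each of them can move. We study the $N$-agent trading game of Casgrain and Jaimungal with this feedback kept in place, so that strategies are rules applied to the observed price. We construct one market in which, for every $N\ge2$, there is no pure Nash equilibrium, and every pure profile leaves some agent a gain of at least $c(\log N)^{-3}$. The agents are identical, start with no inventory and face a large liquidation penalty. Their strategies may be arbitrary path functionals of linear growth. The obstruction is a bluff that misleads the other agents while leaving the law of the price essentially unchanged. We then show that private randomization restores approximate equilibria in continuous time. In Gaussian markets with Brownian noise, independent inventories and liquidation penalties that dominate the permanent impact, affine $\epsilon$-Nash equilibria exist for every $N$, every horizon and every $\epsilon>0$.

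## 1. Introduction

A price does two jobs in an electronic market. It sets the terms of trade, and it carries the evidence from which traders estimate the latent factors behind returns. A trader who moves the price therefore also moves the estimates, and hence the later orders, of everyone else. Whether such a market has an equilibrium is a basic question for any model of competing algorithms.

Mean-field games (MFGs) avoid this feedback by making each agent negligible. Cardaliaguet and Lehalle [6] apply them to optimal execution, and Neuman and Voß [16] also solve a finite game with an exogenous signal. Casgrain and Jaimungal [7] add a latent drift and let each agent see only the price and their own inventory. They solve the MFG and leave the finite game unsolved. They connect the two by an $\epsilon$-Nash bound, which for identical agents is of order at most $1/N$, for any square-integrable drift and martingale noise. That bound holds the other agents' trading rates fixed as processes, so their filters do not react to a deviation.

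Less is known when the filters do react. Moallemi, Park and Van Roy [15] compute equilibria numerically in discrete time, and Babichenko [2] characterizes equilibria of Gaussian games as fixed points. Existence theorems for continuous-time signaling games typically restrict the horizon, the prior uncertainty or the signal strength [4, 8, 9]. Uninformed manipulation goes back to Allen and Gale [1]. In Kyle-type models, insiders may have to randomize [12, 13, 19], and linear equilibria can fail to exist [20]. By contrast, Campbell and Nutz [5] prove that agents never randomize in execution games where the impacted price is unobserved. They leave the partial-information case open.

We prove two results for the finite game of [7] with reacting filters.

First, pure equilibria can fail to exist at every population size. For identical agents with zero inventories and a large liquidation penalty, there is a market in which no pure profile of linear growth is an $\epsilon$-Nash equilibrium with $\epsilon<c(\log N)^{-3}$ (Theorem 3.5). If the volatility may depend on $N$, the gap does not shrink at all (Theorem 3.4). Hence no general polynomial rate holds, either for the mean-field strategies or for any pure correction of them. We do not assume that strategies are linear, Markov or continuous, and no agent has private information to hide.

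Second, with private randomization the gap can be made arbitrarily small at each fixed $N$ (Theorem 4.4). This holds in all the Gaussian markets of Section 2 under the penalty condition (2.3). Agents may be heterogeneous and hold correlated private signals. Neither the horizon nor the signal strength has to be small. We do not prove that exact randomized equilibria exist.

Several ideas are borrowed. The bluff adapts the inconspicuous trading of Kyle [14] and Back [3] to an uninformed agent, and its profitability is a failure of monotonicity in the spirit of Rochet [17]. The existence proof uses Harsanyi's private payoff shocks [11], time sharing from relaxed control [18], and Leray–Schauder continuation, which is also used in [9].

Section 2 sets up the game. Section 3 proves non-existence, Section 4 constructs randomized $\epsilon$-Nash equilibria, and Section 5 concludes. The longer proofs are in the appendices.

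## 2. Model Setup

This section describes the game of [7] with Brownian price noise, adding private signals and private randomization.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,T]$. For processes, put $\|X\|_{\mathbb H}^2=\mathbb E\|X\|^2$. Let $(Vw)_t=\int_0^tw_s\,ds$, so that $2\langle Vw,w\rangle=\langle 1,w\rangle^2$.

### 2.1. State Processes

Fix $T,\lambda>0$ and put $b=\lambda/N$. Agent $j$ trades at rate $\nu^j$ and holds $q^j=Q^j+V\nu^j$. The midprice satisfies

$$dS_t=\Big(A_t+b\sum_j\nu^j_t\Big)dt+\sigma_t\,dW_t,\qquad S_0=0. \tag{2.1}$$

**Definition 2.1.** In a *Gaussian market*, $\sigma$ is deterministic, piecewise continuous, bounded and bounded away from zero. The drift $A$, the inventories $Q^j$ and the finite-dimensional private signals $Z^j$ are jointly Gaussian, possibly degenerate, with $\|A\|_{\mathbb H}<\infty$. The objects $Q^1,\dots,Q^N$, $(A,Z^1,\dots,Z^N)$ and $W$ are independent.

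### 2.2. Information and Strategies

Agent $j$ also owns an independent sequence $\xi^j$ of standard normal variables. Put $U^j=(Q^j,Z^j,\xi^j)$ and $\mathcal X=(A,U^1,\dots,U^N)$. Under a reference measure $\mathbb P_0$, let $\int\sigma^{-1}dS$ be a Brownian motion independent of $\mathcal X$. Agent $j$ observes the completed filtration $\mathcal F^j_t=\sigma(U^j)\vee\mathcal F^S_t$.

A *strategy* is an $\mathcal F^j$-progressive process of linear growth:

$$|\nu^j_t|\le g_t+C\sup_{s\le t}|S_s|$$

for some constant $C$ and some $\sigma(U^j)$-measurable process $g$ with $\|g\|_{\mathbb H}<\infty$. It is *pure* if it does not depend on $\xi^j$.

For a drift $\beta$, let

$$\mathcal E_t(\beta)=\exp\Big(\int_0^t\beta\sigma^{-2}dS-\tfrac12\int_0^t\beta^2\sigma^{-2}ds\Big).$$

A profile $\nu$ induces the measure $\mathbb P^\nu=\mathcal E_T(A+b\sum_j\nu^j)\,\mathbb P_0$. By linear growth, localization and Gronwall's lemma, this is a probability measure under which all rates are square integrable. Under it, (2.1) holds with a Brownian motion $W$ independent of $\mathcal X$.

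An agent's own trading does not affect what that agent learns.

**Lemma 2.2.** *Suppose the drift of $S$ is $\vartheta+\beta$, where $\vartheta$ is $\sigma(\mathcal X)$-measurable with $\|\vartheta\|_{\mathbb H}<\infty$, and $\beta$ is $\mathcal F^i$-progressive. Let $Y=S-V\beta$. For every integrable functional $F$ of $(\mathcal X,Y)$,*

$$\mathbb E^\nu[F\mid\mathcal F^i_t]=\mathbb E^\nu[F\mid U^i,(Y_s)_{s\le t}].$$

*Proof.* See Appendix A.1.

### 2.3. The Finite-Player Game

Agent $j$ has parameters $a_j,\Psi_j>0$ and $\phi_j\ge0$. Up to a constant, the objective of [7] is

$$J_j(\nu)=\mathbb E^\nu\Big[\Big\langle q^j,A+b\sum_k\nu^k\Big\rangle-a_j\|\nu^j\|^2-\phi_j\|q^j\|^2-\Psi_j(q^j_T)^2\Big]. \tag{2.2}$$

We assume throughout that

$$\sum_j\frac{b}{2\Psi_j}\le1. \tag{2.3}$$

For identical agents this reads $\Psi\ge\lambda/2$. Without such a condition, even a single agent may earn an unbounded amount by marking up the closing price. By Cauchy–Schwarz, (2.3) gives $\frac b2(\sum_jz_j)^2\le\sum_j\Psi_jz_j^2$ for all real $z_j$. Consequently,

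$$\sum_jJ_j(\nu)\le\mathbb E^\nu\sum_j\big(\langle q^j,A\rangle-a_j\|\nu^j\|^2\big). \tag{2.4}$$

Define $\operatorname{gain}_j(\nu)=\sup_{\nu'}J_j(\nu',\nu^{-j})-J_j(\nu)$. The profile is an *$\epsilon$-Nash equilibrium* if every gain is at most $\epsilon$. Conditioning on $\xi^j$ shows that pure deviations give the same supremum.

## 3. Non-Existence of Pure Equilibria

In this section, $N\ge2$ agents share the parameters $(a,\phi,\Psi)$, have $Q^j=0$ and receive no signals. We first show that a crowd trades less on a given drift than a lone agent does. We then construct deviations that the crowd can hardly detect, and combine the two facts.

### 3.1. A Market with a Quiet Opening

Let $\Theta$ be standard normal, $0<h<\min(1,T)$ and $\varsigma>0$. The market $\mathfrak M(h,\varsigma)$ has $A_t=f_t\Theta$, where

$$(f_t,\sigma_t)=(\sqrt h,\,h)\ \text{ on }[0,h],\qquad (f_t,\sigma_t)=(1,\,\varsigma)\ \text{ on }(h,T].$$

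The short opening reveals half of the variance of $\Theta$. The drift acts afterwards, in a session that reveals little more when $\varsigma$ is large.

### 3.2. The Effect of Crowding

Put $\ell_t=T-t$ and $\lambda'=b(N-1)$. Define the symmetric operator $\Gamma_0$ by

$$\langle w,\Gamma_0w\rangle=a\|w\|^2+\phi\|Vw\|^2+(\Psi-\tfrac b2)\langle1,w\rangle^2,$$

and set

$$e_0=(2\Gamma_0)^{-1}\ell,\qquad e_1=(2\Gamma_0-\lambda'V)^{-1}\ell,\qquad d=e_1-e_0,\qquad \Delta=\langle\ell,e_0\rangle-\langle\ell,e_1\rangle.$$

Here $\langle\ell,e_0\rangle$ is the time-integrated position of an agent who trades alone on a unit drift. The number $\langle\ell,e_1\rangle=\langle\ell,(2\Gamma_0-\lambda'V^*)^{-1}\ell\rangle$ is the same quantity in the symmetric open-loop equilibrium.

**Lemma 3.1.** *Given $T,a,\lambda>0$ and $\phi\ge0$, there are $\Psi_0\ge\lambda$ and $\Delta_0>0$ such that $\Delta\ge\Delta_0$ for all $\Psi\ge\Psi_0$ and $N\ge2$. For fixed $\Psi$, the functions $e_0$ and $e_1$ are bounded uniformly in $N$.*

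*Proof.* See Appendix A.2.

### 3.3. Undetectable Deviations

Fix a pure profile $\nu$, with price law $\mathbb P$, and an agent $i$. The Kalman filter of a path $Y$ is

$$m_t[Y]=v_t\int_0^tf\sigma^{-2}dY,\qquad v_t=\Big(1+\int_0^tf^2\sigma^{-2}ds\Big)^{-1}.$$

Let $Y^0=S-bV\sum_j\nu^j$. This is the unaffected price if nobody deviates, and $\mu=m_h[Y^0]$ is then the estimate of $\Theta$ at time $h$.

Let $\xi$ be the first coordinate of $\xi^i$. We consider two *stories* $\gamma$ that agent $i$ can make the price tell:

- the *honest* story, $\gamma=m[Y^0]$;
- the *bluff*, $\gamma=\xi$ on $[0,h]$ and $\gamma=m[Y^0]$ on $(h,T]$.

For each story, define a law for $(\xi,S)$ and a random variable by

$$\mathbb P^\gamma=\mathcal E_T\Big(f\gamma+b\sum_j\nu^j\Big)\mathbb P_0,\qquad \mu^\gamma=\int_0^hvf\sigma^{-2}(dY^0-f\gamma\,dt).$$

In the bluff, the agent trades so as to remove their own estimate of the drift from the price and insert $\xi$ in its place. Their true estimate at time $h$ will be $\mu^\gamma$.

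**Lemma 3.2.** *Under both stories, $S$ has law $\mathbb P$. Under the honest story, $\mu^\gamma=\mu$. Under the bluff, $D=\mu^\gamma-\mu$ satisfies*

$$\mathbb E^\gamma D^2=\upsilon:=1-\log2,\qquad \mathbb E^\gamma[D\mu]=-\upsilon/2,$$

$$\hat D:=\mathbb E^\gamma[D\mid\mathcal F^S_T]=\int_0^hvf\sigma^{-2}dY^0-(1+\log 2)\mu.$$

*Proof.* See Appendix A.3.

Because the law of the price is preserved, we can evaluate deviations without any regularity of the other agents' rules. For $y,z\in L^2[0,T]$, let

$$\Phi_i(y,z)=\Big\langle Vy,\;z+b\sum_{j\ne i}\nu^j\Big\rangle-\langle y,\Gamma_0y\rangle.$$

**Lemma 3.3.** *There are $c,C>0$, depending only on $(T,a,\phi,\Psi,\lambda)$, with the following property. Suppose that $0<\delta\le\frac12$, $\varsigma\ge2T/\delta$ and*

$$\mathsf E:=\delta+\sqrt h+Nh+\varsigma^{-1}+Ne^{-c\delta^2\varsigma}\le1.$$

*Take $(X,e)=(D,e_0)$ for the bluff, or $(X,e)=(p\hat D,d)$ with $0\le p\le1$ for the honest story. Then*

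$$\operatorname{gain}_i(\nu)\ge\mathbb E^\gamma\big[\Phi_i(\nu^i+Xe,\mu^\gamma)-\Phi_i(\nu^i,\mu)\big]-C\mathsf E\Big(1+\|\nu^i\|_{\mathbb H}^2+\frac1N\sum_j\|\nu^j\|_{\mathbb H}^2\Big),$$

*where the norms are taken under $\mathbb P$.*

*Proof.* See Appendix A.4.

### 3.4. Showing that Every Pure Profile Fails

**Theorem 3.4.** *Let $T,a,\lambda>0$, $\phi\ge0$ and $\Psi\ge\Psi_0$. There are $\epsilon_0>0$ and $C_0$ such that the following holds. If $N\ge2$, $h\le1/(C_0N)$ and $\varsigma\ge C_0\log N$, then every pure profile in $\mathfrak M(h,\varsigma)$ satisfies*

$$\frac1N\sum_j\operatorname{gain}_j(\nu)\ge\epsilon_0.$$

*Proof.* See Appendix A.5.

To obtain a market that does not depend on $N$, draw an independent regime $n\ge1$ with probability $p_n\propto n^{-4}$, and then run $\mathfrak M(e^{-n}/C_0,\,C_0n)$. Call this market $\mathfrak M_*$. The quadratic variation of $S$ reveals $n$ immediately. A profile is therefore a choice of one profile per regime, with square-integrable rates overall.

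We have $|A|\le|\Theta|$. The noise is a continuous martingale, and it is square integrable because $\sum_np_nn^2<\infty$. Thus $\mathfrak M_*$ is one of the price models admitted in [7].

**Theorem 3.5.** *Under the parameter assumptions of Theorem 3.4, there is $c>0$ such that, for every $N\ge2$, every pure profile in $\mathfrak M_*$ satisfies*

$$\max_j\operatorname{gain}_j(\nu)\ge c\,(\log N)^{-3}.$$

*In particular, $\mathfrak M_*$ has no pure Nash equilibrium for any $N\ge2$.*

*Proof.* An agent can deviate separately in any finite set of regimes, and Theorem 3.4 applies whenever $n\ge\log N$. The average gain is therefore at least $\epsilon_0\sum_{n\ge\log N}p_n\ge c(\log N)^{-3}$. ∎

**Remark 3.6.** We use the fact that inventories are deterministic. A continuously distributed private inventory could itself serve as a randomization device.

## 4. $\epsilon$-Nash Equilibria in Randomized Strategies

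We return to a general Gaussian market with heterogeneous agents. Two obstacles arise. The other agents' reactions can make an agent's objective non-concave. Also, what the price signals at time $t$ affects the incentive to signal at that same instant, which obstructs compactness of the best-response map. We handle the first obstacle with small private payoff shocks and the second by time sharing.

### 4.1. An Optimality Criterion

An *affine profile* has the form

$$\nu^j=\zeta^j+K^j\dot S,\qquad (K^j\dot S)_t=\int_0^tK^j(t,s)\,dS_s. \tag{4.1}$$

Here $K^j$ is a square-integrable Volterra kernel, and $\zeta^j$ is affine in finitely many coordinates of $U^j$, with coefficients in $L^2[0,T]$. Iterated Cauchy–Schwarz gives

$$\|K^n\|\le\|K\|_{HS}^n/\sqrt{n!} \tag{4.2}$$

for Volterra kernels. Hence (2.1) and (4.1) have a unique solution, which is Gaussian. If the kernels are step functions on a finite grid, then the $\nu^j$ are strategies in the sense of Section 2.2.

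Let $R^i=(I-b\sum_{j\ne i}K^j)^{-1}$. Adding $w$ to the rate of agent $i$ adds $bR^iw$ to the drift of the price. It therefore changes $J_i$ by

$$\mathbb E\big[\langle G^i,w\rangle-\langle w,\Gamma^iw\rangle\big], \tag{4.3}$$

where $\Gamma^i$ is symmetric and

$$G^i=V^*\Big(A+b\sum_j\nu^j-2\phi_iq^i\Big)+bR^{i*}q^i-2\Psi_iq^i_T-2a_i\nu^i,$$

$$\langle w,\Gamma^iw\rangle=a_i\|w\|^2+\phi_i\|Vw\|^2+\Psi_i\langle1,w\rangle^2-b\langle Vw,R^iw\rangle.$$

Let $dY^i=(A+b\sum_{j\ne i}\zeta^j)\,dt+\sigma\,dW$. The *residual* $\operatorname{res}_i$ is the $\mathbb H$-norm of the process $\mathbb E[G^i_t\mid U^i,(Y^i_s)_{s\le t}]$.

**Lemma 4.1.**

1. *If the kernels are step functions and $\Gamma^i\succeq\delta I$ with $\delta>0$, then $\operatorname{gain}_i\le\operatorname{res}_i^2/(4\delta)$.*
2. *Both $\Gamma^i$ and $\operatorname{res}_i$ are Lipschitz in $(A,\zeta,K)$ on bounded sets, for the $\mathbb H$ and Hilbert–Schmidt norms. The constants do not depend on how many coordinates of the $U^j$ are used.*

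*Proof.* See Appendix B.1.

### 4.2. Solving the Auxiliary Games

Assume for now that $A$, the $Q^j$ and the $Z^j$ are centered. Put $a_*=\frac12\min_ja_j$, fix $0<\delta\le\min(1,a_*)$, and let $a_j'=a_j-\delta$.

Let $\pi$ be a partition of $[0,T]$ into $n$ cells whose endpoints include the jumps of $\sigma$. Let $\Pi$ be the projection onto its step functions, with orthonormal basis $\varphi_1,\dots,\varphi_n$. Define

$$A'=\Pi A,\qquad \eta^j=\delta n^{-1/2}\sum_{l\le n}\xi^j_l\varphi_l.$$

For $c\in[0,1]$, the *$c$-game* has drift $A'$ and objectives

$$J^c_j=\mathbb E\Big[-a_j'\|\nu^j\|^2+c\Big(\Big\langle q^j,A'+b\sum_k\nu^k\Big\rangle+\langle\eta^j,\nu^j\rangle-\phi_j\|q^j\|^2-\Psi_j(q^j_T)^2\Big)\Big].$$

Expanding as in (4.3) defines $G^i_c$, $\Gamma^i_c$ and $\operatorname{res}^c_i$.

**Lemma 4.2.** *There is $C_1$, independent of $\delta$, $\pi$ and $c$, with the following property. Every centered affine profile with $\Gamma^i_c\succeq0$ and $\operatorname{res}^c_i\le1$ for all $i$ satisfies*

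$$\|\nu^j\|_{\mathbb H},\ \|\zeta^j\|_{\mathbb H},\ \|K^j\|_{HS},\ \|R^j-I\|\le C_1.$$

*Put $c_1=a_*/(2bC_1)$. If, in addition, the mesh satisfies $|\pi|\le c_1$ and $\operatorname{res}^c_i<c_1\delta/(T\sqrt n)$, then $\inf\operatorname{spec}\Gamma^i_c>0$.*

*Proof.* See Appendix B.2.

The second assertion keeps concavity from being lost as $c$ moves from $0$ to $1$.

**Proposition 4.3.** *If $|\pi|\le c_1$, there is a centered affine profile with $\Gamma^i_1\succeq0$ and $\operatorname{res}^1_i\le\delta$ for all $i$.*

*Proof.* See Appendix B.3.

### 4.3. The Existence Theorem

In the original game the shocks $\eta^j$ do not enter the payoffs, so the $\xi^j$ act only as randomization devices.

**Theorem 4.4.** *Consider any Gaussian market in which (2.3) holds, with any $N\ge1$ and $T>0$. For every $\epsilon>0$ there is an $\epsilon$-Nash equilibrium of the form (4.1) with step kernels. The bound on gains holds against all strategies, affine or not.*

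*Proof.* See Appendix B.4.

**Corollary 4.5.** *For every $N\ge2$ and $\epsilon>0$, the market $\mathfrak M_*$ has an $\epsilon$-Nash equilibrium. If $\epsilon<c(\log N)^{-3}$, some agent randomizes in every such equilibrium.*

*Proof.* We may take $\epsilon\le1$. Apply Theorem 4.4 in each regime. Not trading yields zero, so (2.4) bounds the rates uniformly over regimes. The second claim is Theorem 3.5. ∎

## 5. Conclusion

When agents filter a price that they also move, the finite game can behave very differently from its mean-field limit. We exhibited a market in which identical agents have no pure equilibrium for any $N\ge2$, and in which pure approximate equilibria cannot converge at a polynomial rate. Under (2.3), private randomization gives $\epsilon$-Nash equilibria of arbitrary accuracy in that market and in every Gaussian market.

Several questions remain. Our construction uses trading intensities that may oscillate faster as $\epsilon\to0$, so it does not yield an exact equilibrium. We also do not know whether pure equilibria can fail to exist under constant volatility, or whether Theorem 4.4 extends to latent Markov chains.

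## Appendix A. Proofs for Sections 2 and 3: Non-Existence

### A.1. Proof of Lemma 2.2

The process $W$ is a Brownian motion for $\sigma(\mathcal X)\vee\mathcal F^S_t$. Conditioning on this larger σ-field reduces us to the case where $F$ depends only on $\mathcal X$ and $(Y_s)_{s\le t}$. The density factorizes as

$$\mathcal E_t(\vartheta+\beta)=\mathcal E_t(\beta)\exp\Big(\int_0^t\vartheta\sigma^{-2}dY-\tfrac12\int_0^t\vartheta^2\sigma^{-2}ds\Big). \tag{A.1}$$

The first factor is $\mathcal F^i_t$-measurable and cancels in Bayes' formula. Under $\mathbb P_0$, the law of $\mathcal X$ given $\mathcal F^i_t$ is its law given $U^i$. The remaining ratio therefore depends only on $U^i$ and $(Y_s)_{s\le t}$. ∎

We record one consequence. Let $\vartheta=f\Theta$ and let $\beta$ depend only on $(\xi,S)$. Then $\mathbb E^\nu[\Theta\mid\mathcal F^i_t]=m_t[Y]$. Integrating $\Theta$ out of the second factor of (A.1) gives $\sqrt{v_t}\exp(m_t[Y]^2/(2v_t))$. By Itô's formula,

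$$(\xi,S)\ \text{ has density }\ \mathcal E_T\big(f\,m[S-V\beta]+\beta\big). \tag{A.2}$$

### A.2. Proof of Lemma 3.1

Since $b+\lambda'=\lambda$, we have

$$\langle w,(2\Gamma_0-\lambda'V)w\rangle\ge2a\|w\|^2+(2\Psi-\lambda)\langle1,w\rangle^2.$$

The same bound holds for $2\Gamma_0$. So both inverses exist, and $\|e_0\|,\|e_1\|\le\|\ell\|/(2a)$. Moreover, $\langle1,e_1\rangle\to0$ as $\Psi\to\infty$, uniformly in $N$. The pointwise bounds follow from the defining equations.

From $2\Gamma_0d=\lambda'Ve_1$ and $\ell=2\Gamma_0(e_1-d)$ we get

$$\Delta=2\langle d,\Gamma_0d\rangle-\tfrac{\lambda'}2\langle1,e_1\rangle^2.$$

If the claim failed, then $\langle d,\Gamma_0d\rangle\to0$ along some sequence of pairs $(\Psi,N)$ with $\Psi\to\infty$. For $z$ of mean zero, $\langle z,\Gamma_0z\rangle$ does not depend on $\Psi$ or $N$. Cauchy–Schwarz then gives

$$\lambda'\langle z,Ve_1\rangle=2\langle z,\Gamma_0d\rangle\to0.$$

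Since $\lambda'\ge\lambda/2$, every weak limit $e$ of $e_1$ has $Ve$ constant, so $e=0$. As $d\to0$, it follows that $\langle\ell,e_0\rangle\to0$. However,

$$\langle\ell,e_0\rangle\ge2\max_{\langle1,z\rangle=0}\big(\langle\ell,z\rangle-\langle z,\Gamma_0z\rangle\big),$$

and the right side is a fixed positive number because $\ell$ is not constant. This is a contradiction. ∎

### A.3. Proof of Lemma 3.2

For the honest story, use (A.2) and the filter equation

$$dm[Y]=vf\sigma^{-2}(dY-f\,m[Y]\,dt). \tag{A.3}$$

Under the bluff, $(\xi,S)$ has on $[0,h]$ the law that $(\Theta,S)$ has under $\mathbb P^\nu$. After time $h$, the density factor is that of $\mathbb P$ and does not involve $\xi$. Hence $S$ has law $\mathbb P$, and $\mathbb E^\gamma[\xi\mid\mathcal F^S_T]=\mu$. Since $\int_0^hvf^2\sigma^{-2}dt=\log2$, the formula for $\hat D$ follows.

On $[0,h]$, write $dY^0=f\xi\,dt+\sigma\,d\hat W$, where $\hat W$ is a $\mathbb P^\gamma$-Brownian motion independent of $\xi$. Then

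$$\mu=\tfrac12\big(\xi+h^{-1/2}\hat W_h\big),\qquad \mu^\gamma=h^{-1/2}\int_0^h\frac{d\hat W_t}{1+t/h}.$$

Both variables have variance $\frac12$, and their covariance is $\frac12\log2$. This gives the two moments. ∎

### A.4. Proof of Lemma 3.3

**Step 1: the deviation.** Agent $i$ uses the rule $\nu^i+w$. The true unaffected price is then $Y=Y^0-bVw$, and the agent's true estimate is $m=m[Y]$. Set

$$w_t=Xe_t\ \text{ on }(h,\tau],\qquad w_t=f_t(\gamma_t-m_t)/b\ \text{ otherwise},$$

with $\tau$ defined below. Outside $(h,\tau]$, equation (A.3) becomes $dm=vf\sigma^{-2}(dY^0-f\gamma\,dt)$. So the definition is explicit, and $m_h=\mu^\gamma$. Integration by parts shows that $w$ has linear growth.

By (A.2), the resulting law $\mathbb P^w$ of $(\xi,S)$ has drift $fm+bw+b\sum_j\nu^j$. Outside $(h,\tau]$ this equals the drift under $\mathbb P^\gamma$. The likelihood ratio process $\mathcal L$ of $\mathbb P^w$ to $\mathbb P^\gamma$ therefore equals $1$ up to $h$ and is constant after $\tau$.

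Let $\tau$ be the first time at which $|\mathcal L-1|=\delta$, or $T$ if there is none. Then $|\mathcal L_T-1|\le\delta$.

**Step 2: early stopping is rare.** Put $u=(m+bXe-\gamma)/\varsigma$. For some $\mathbb P^w$-Brownian motion $B$,

$$\log\mathcal L_\tau=\int_h^\tau u\,dB+\tfrac12\int_h^\tau u^2dt.$$

Under $\mathbb P^w$, the process $m$ is a Gaussian martingale of variance at most $1$. Under $\mathbb P^\gamma$, the process $m[Y^0]$ has that same law, and $X$ is centered Gaussian with variance at most $1$. Since $\mathcal L_T\le2$, the event $\sup_{t>h}|\varsigma u_t|>\sqrt\varsigma$ has $\mathbb P^w$-probability at most $Ce^{-c\varsigma}$.

Off that event, $\int u^2dt\le T/\varsigma\le\delta/2$. If also $\tau<T$, then $|\log\mathcal L_\tau|\ge\delta/2$, and so $|\int_h^\tau u\,dB|\ge\delta/4$. The exponential martingale inequality gives

$$\mathbb P^w(\tau<T)\le Ce^{-c\delta^2\varsigma}.$$

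**Step 3: the payoff.** On $[0,h]$ we have $f^2=h$. On $(\tau,T]$ we use Cauchy–Schwarz and Gaussian fourth moments. This gives

$$\mathbb E^w\|w-Xe\|^2\le C\big(h+N^2h^2+N^2\,\mathbb P^w(\tau<T)^{1/2}\big).$$

For $t\ge h$ we have $\mathbb E^w(m_t-m_h)^2=v_h-v_t\le T/\varsigma^2$. Hence

$$\mathbb E^w\|fm-\mu^\gamma\|^2\le C(h+\varsigma^{-2}).$$

The deviation pays $\mathbb E^w\Phi_i(\nu^i+w,fm)$, and $\Phi_i$ is quadratic. Using $\mathcal L_T\le2$ and decreasing $c$, we may replace this payoff by $\mathbb E^w\Phi_i(\nu^i+Xe,\mu^\gamma)$ within the stated error.

Replacing $\mathbb E^w$ by $\mathbb E^\gamma$ costs at most $\delta\,\mathbb E^\gamma|\Phi_i|$. This is also within the stated error, because $S$ has law $\mathbb P$ under $\mathbb P^\gamma$. Finally, the same estimate with $w=0$ compares $J_i(\nu)$ with $\mathbb E^\gamma\Phi_i(\nu^i,\mu)$. ∎

### A.5. Proof of Theorem 3.4

Let $\bar\epsilon$ be the average gain. We may assume $\bar\epsilon\le1$. Not trading yields zero, so $\sum_jJ_j\ge-N$. Then (2.4) gives $\frac1N\sum_j\|\nu^j\|^2_{\mathbb H}\le C$.

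Put $\bar\nu=\frac1N\sum_j\nu^j$ and $\bar G=\mu\ell+\lambda'V^*\bar\nu-2\Gamma_0\bar\nu$. For real $X$ and $z$, expansion gives

$$\frac1N\sum_i\big[\Phi_i(\nu^i+Xe,\mu+z)-\Phi_i(\nu^i,\mu)\big]=z\langle\ell,\bar\nu\rangle+X\langle e,\bar G\rangle+Xz\langle e,\ell\rangle-X^2\langle e,\Gamma_0e\rangle.$$

By the definition of $e_1$,

$$\langle\ell,\bar\nu\rangle=\mu\langle\ell,e_1\rangle-\langle e_1,\bar G\rangle.$$

The law $\mathbb P^\gamma$ is the same for every $i$, so we may average Lemma 3.3 over agents.

For the bluff, $X=z=D$ and $e=e_0$. The expansion becomes

$$D\mu\langle\ell,e_1\rangle+\tfrac12D^2\langle\ell,e_0\rangle-D\langle d,\bar G\rangle.$$

Since $\bar G$ is a functional of $S$, Lemma 3.2 yields

$$\bar\epsilon+C\mathsf E\ge\tfrac12\upsilon\Delta-\mathbb E[\hat D\langle d,\bar G\rangle].$$

For the honest story, $z=0$, $X=p\hat D$ and $e=d$. As $\mathbb E\hat D^2\le\upsilon$,

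$$\bar\epsilon+C\mathsf E\ge p\,\mathbb E[\hat D\langle d,\bar G\rangle]-p^2\upsilon\langle d,\Gamma_0d\rangle.$$

Divide the second inequality by $p$ and add it to the first. The only term that depends on the profile cancels:

$$(1+1/p)(\bar\epsilon+C\mathsf E)\ge\upsilon\big(\tfrac12\Delta-p\langle d,\Gamma_0d\rangle\big).$$

By Lemma 3.1, we can fix $p\in(0,1]$, independently of $N$, so that the right side is at least $\upsilon\Delta_0/4$. Choose $\delta$ small and then $C_0$ large. This makes $\mathsf E$ as small as we like, uniformly in $N\ge2$. The theorem follows with $\epsilon_0=\min(1,\,p\upsilon\Delta_0/16)$. ∎

## Appendix B. Proofs for Section 4: Existence

### B.1. Proof of Lemma 4.1

**Part 1.** Let $\nu'$ be any deviation of agent $i$. On its probability space, construct the processes of the original profile from $(\mathcal X,W)$. They are functionals of $(\mathcal X,Y^i)$, and $\nu^i$ is adapted to $(U^i,Y^i)$.

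The process $Y^i$ equals the actual price minus the integral of $b\nu'+b\sum_{j\ne i}K^j\dot S$. It is therefore $\mathcal F^i$-adapted, and so is $w=\nu'-\nu^i$. By Lemma 2.2, the expression (4.3) is at most

$$\operatorname{res}_i\|w\|_{\mathbb H}-\delta\|w\|_{\mathbb H}^2\le\operatorname{res}_i^2/(4\delta).$$

**Part 2.** By (4.2), $R^i$, $\Gamma^i$ and $G^i$ are Lipschitz on bounded sets. By Gaussianity, $\operatorname{res}_i$ is the supremum of $\mathbb E\langle G^i,w\rangle$ over processes $w=w^0+L\dot Y^i$ with $\|w\|_{\mathbb H}\le1$, where $w^0$ is affine in $U^i$ and $L$ is a Volterra kernel.

Independence of $W$ gives $\|L\|_{HS}\le1/\inf\sigma$. With $(w^0,L)$ fixed, $w$ is therefore uniformly Lipschitz in the drift of $Y^i$. The claim follows. ∎

### B.2. Proof of Lemma 4.2

If agent $i$ does not trade, the price is independent of the centered variable $Q^i$. The agent then receives $-c(\phi_iT+\Psi_i)\mathbb E(Q^i)^2$. Taking $w=-\nu^i$ in (4.3) gives

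$$J^c_i\ge-C-\|\nu^i\|_{\mathbb H}.$$

Sum over $i$ and argue as in (2.4), using $\|A'\|_{\mathbb H}\le\|A\|_{\mathbb H}$ and $\|\eta^j\|_{\mathbb H}\le1$. We obtain

$$a_*\sum_j\|\nu^j\|_{\mathbb H}^2\le C\Big(1+\sum_j\|\nu^j\|_{\mathbb H}\Big),$$

which bounds the rates.

Put $R=(I-b\sum_jK^j)^{-1}$ and $L^j=K^jR$. Then $R=I+b\sum_jL^j$ and

$$\nu^j=\zeta^j+L^j\Big(\sigma\dot W+A'+b\sum_k\zeta^k\Big).$$

Hence $\|L^j\|_{HS}\le\|\nu^j\|_{\mathbb H}/\inf\sigma$. Using (4.2), we bound in turn $R^{-1}$, $K^j=L^jR^{-1}$, $R^j$ and $\zeta^j=\nu^j-K^j\dot S$.

For the second assertion, note that $\Gamma^i_c-a_i'I$ is compact. If $\inf\operatorname{spec}\Gamma^i_c=0$, then $\Gamma^i_ce=0$ for some unit vector $e$. Since $\Psi_i\ge b/2$ and $\|V(I-\Pi)\|\le|\pi|$,

$$a_*\le cbC_1\|Ve\|\le bC_1\big(cT\|\Pi e\|+|\pi|\big).$$

Thus $c\|\Pi e\|\ge c_1/T$.

Now $G^i_c=G^0+c\eta^i-2\Gamma^i_c\nu^i$, where $G^0$ is independent of $\xi^i$. Test against $w=\hat\xi e$, where $\hat\xi$ is $\langle\eta^i,e\rangle$ normalized to unit variance. Only the term $c\eta^i$ contributes, so

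$$\operatorname{res}^c_i\ge c\delta n^{-1/2}\|\Pi e\|\ge c_1\delta/(T\sqrt n).$$

This contradicts the hypothesis. ∎

### B.3. Proof of Proposition 4.3

The variables $A'$, $Q^j$, $Z^j$ and $\eta^j$ are linear in a standard normal vector $x\in\mathbb R^r$. Write

$$A'_t=\alpha_t\cdot x,\qquad Q^j=\kappa^j_0\cdot x,\qquad \eta^j_t=\bar\eta^j_t\cdot x.$$

Agent $j$ knows $P_jx$, where $P_j$ is the orthogonal projection onto a subspace $H_j$. Constants in this proof may depend on $\delta$ and $\pi$.

The unknowns are:

- a number $c\in[0,1]$;
- bounded functions $k^j:[0,T]\to H_j$, the loadings on private information;
- continuous functions $\varrho^j:\{0\le s\le u\le T\}\to\mathbb R^r$, the conjectured reactions of the other agents.

Set

$$\theta=\alpha+b\sum_jk^j,\qquad \tilde\theta=\theta/\sigma^2,\qquad \kappa^j=\kappa^j_0+Vk^j,\qquad dY=\theta\cdot x\,dt+\sigma\,dW.$$

Given $\mathcal F^Y_t$, the vector $x$ is normal with covariance and mean

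$$\Sigma_t=\Big(I+\int_0^t\theta\tilde\theta^\top ds\Big)^{-1},\qquad m_t=\Sigma_t\int_0^t\tilde\theta\,dY.$$

The martingale $m$ has covariation $-d\Sigma$, and $\int_0^T|\dot\Sigma|\,dt\le r$.

**Step 1: the response to public information.** For an absolutely continuous path $q$, write

$$\varrho^i[q]_t=\varrho^i(t,t)q_t+\int_t^T\varrho^i(u,t)\dot q_u\,du.$$

For paths $q=(q^j)$ and $z\in\mathbb R^r$, the conjectured gradient is

$$\begin{aligned}\mathcal G^i_t(q,z)={}&-2a_i'\dot q^i_t+b\,\tilde\theta_t\cdot\varrho^i[q^i]_t\\&+c\Big(\bar\eta^i_t\cdot z+bq^i_t-2\Psi_iq^i_T+\int_t^T\Big(\alpha_u\cdot z+b\sum_j\dot q^j_u-2\phi_iq^i_u\Big)du\Big).\end{aligned}$$

The conjectured quadratic form is

$$\langle w,\tilde\Gamma^iw\rangle=a_i'\|w\|^2+c\phi_i\|Vw\|^2+c(\Psi_i-\tfrac b2)\langle1,w\rangle^2-b\big\langle w,\tilde\theta\cdot\varrho^i[Vw]\big\rangle.$$

Suppose that every $\tilde\Gamma^i\succeq0$. By (2.3),

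$$\begin{aligned}-\sum_i\langle w^i,\mathcal G^i(Vw,0)\rangle={}&\sum_i\Big(\langle w^i,\tilde\Gamma^iw^i\rangle+a_i'\|w^i\|^2+c\phi_i\|Vw^i\|^2+c\Psi_i\langle1,w^i\rangle^2\Big)\\&-\frac{cb}2\Big\langle1,\sum_iw^i\Big\rangle^2\ \ge\ a_*\sum_i\|w^i\|^2.\end{aligned} \tag{B.1}$$

By the Lax–Milgram lemma, for each $s$ and $z$ the system

$$\mathcal G^i_t(q,z)=0\ \text{ on }[s,T],\qquad q^i_s=\kappa^i_s\cdot z,\qquad i=1,\dots,N, \tag{B.2}$$

has a unique solution. Write it as $q^j_u=\mathsf q^j(u,s)\cdot z$, and put $y^j=\partial_u\mathsf q^j$. All kernels are extended by zero for $u<s$.

**Step 2: the profile.** Define

$$\nu^j_u=k^j_u\cdot(x-m_u)+\int_0^uy^j(u,s)\cdot dm_s.$$

Since $\mathsf q^j(s,s)=\kappa^j_s$, the corresponding inventory is

$$q^j_u=\kappa^j_u\cdot(x-m_u)+\int_0^u\mathsf q^j(u,s)\cdot dm_s. \tag{B.3}$$

For $u\ge t$, let $\chi^j(u,t)=\operatorname{Cov}(q^j_u,x\mid\mathcal F^Y_t)$. By (B.3),

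$$\chi^j(t,t)=\Sigma_t\kappa^j_t,\qquad \partial_u\chi^j(u,t)=\Sigma_uk^j_u-\int_t^u\dot\Sigma_s\,y^j(u,s)\,ds.$$

Substituting the formula for $m$ gives $\nu^j=k^j\cdot x+L^j\dot Y$, where

$$L^j(u,s)=\Lambda^j(u,s)\cdot\tilde\theta_s,\qquad \Lambda^j(u,s)=\Sigma_sy^j(u,s)-\partial_u\chi^j(u,s).$$

Put $R=I+b\sum_jL^j$. Then $\nu$ is the affine profile with $\zeta^j=k^j\cdot x$ and $K^j=L^jR^{-1}$.

For this profile, $R^i(I+bL^i)=R$. Hence $R^i-I$ has kernel $\rho^i(u,s)\cdot\tilde\theta_s$, where

$$\rho^i(\cdot,s)=b\sum_j\Lambda^j(\cdot,s)-bR^i\Lambda^i(\cdot,s).$$

Define $\hat\varrho^i(u,s)=\int_u^T\rho^i(v,s)\,dv$, so that $R^{i*}q=q+\tilde\theta\cdot\hat\varrho^i[q]$.

Call $(k,\varrho,c)$ *consistent* if $\varrho=c\hat\varrho$. In that case $\tilde\Gamma^i=\Gamma^i_c$ and $\mathcal G^i(q,x)=G^i_c$.

**Step 3: the response to private information.** By (B.3) and (B.2),

$$\mathbb E[\mathcal G^i_t(q,x)\mid\mathcal F^Y_t]=\sum_{l\le r}\int_0^t\mathcal G^i_t\big(\mathsf q(\cdot,s)\cdot\mathbf e_l,\mathbf e_l\big)\,dm^l_s=0,$$

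where $(\mathbf e_l)$ is the standard basis.

The conditional covariance of $\mathcal G^i_t(q,x)$ with $x$ is $-2a_i'\Sigma_tk^i_t+b\Xi^i_t\tilde\theta_t+cF^i_t$. Here row $l$ of the matrix $\Xi^i_t$ is $\varrho^i[\chi^i_l(\cdot,t)]_t$, and

$$F^i_t=\Sigma_t\bar\eta^i_t+b\chi^i(t,t)-2\Psi_i\chi^i(T,t)+\int_t^T\Big(\Sigma_t\alpha_u+b\sum_j\partial_u\chi^j(u,t)-2\phi_i\chi^i(u,t)\Big)du.$$

Gaussian regression shows that the conditional expectation of $\mathcal G^i_t(q,x)$ given $P_ix$ and $\mathcal F^Y_t$ is $g^i_t\cdot(x-m_t)$, where

$$g^i_t=(P_i\Sigma_tP_i)^{-1}P_i\big(b\Xi^i_t\tilde\theta_t+cF^i_t\big)-2a_i'k^i_t$$

and the inverse is taken on $H_i$. The pairs $(U^i,Y)$ and $(U^i,Y^i)$ carry the same information, and $\Sigma_t\preceq I$. At a consistent triple we therefore have

$$\operatorname{res}^c_i\le\|g^i\|. \tag{B.4}$$

Since $\tilde\theta_t$ is affine in $k_t$, we can stack the $g^i_t$ as

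$$g_t=\mathsf s_t-\mathsf B_tk_t.$$

The square matrix $\mathsf B_t$ and the vector $\mathsf s_t$ depend on $k$ only through integrals. If $\varrho=0$ and $c=0$, then $\mathsf s_t=0$ and $\mathsf B_t=\operatorname{diag}(2a_j')$.

**Step 4: estimates.** We need three estimates, each under the assumption that every $\tilde\Gamma^i\succeq0$.

*(a)* Suppose $\|k\|$ and $\sup|\varrho|$ are bounded. Then $\Sigma^{-1}$ is bounded, and (B.1) bounds $\sup_s\|y(\cdot,s)\|$. The formulas above and (4.2) then bound the $L^2$-norms of $\partial_u\chi(\cdot,s)$, $\Lambda(\cdot,s)$ and $\rho(\cdot,s)$, uniformly in $s$. So $\hat\varrho$, $\mathsf B$ and $\mathsf s$ are bounded. None of these bounds involves $\sup|k|$.

*(b)* Suppose $\sup|k|$ is bounded as well. Then $\Sigma$ is Lipschitz, and (B.2) bounds $y$ pointwise. For $s<s'$, the solution started at $s$ solves the system on $[s',T]$ with initial values changed by $O(s'-s)$. By (B.1),

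$$\|y(\cdot,s)-y(\cdot,s')\|\le C|s-s'|^{1/2}.$$

The same estimate follows for $\partial_u\chi$, $\Lambda$ and $\rho$. Thus $\hat\varrho$ ranges in a bounded equicontinuous family. At consistent triples, the maps $t\mapsto(\mathsf B_t,\mathsf s_t)$ are then equicontinuous on each cell of $\pi$.

The operator and data in (B.2) depend continuously on $(k,\varrho,c)$, for the $L^2$-norm on $k$ and the uniform norm on $\varrho$. By (B.1) and equicontinuity, so do $\hat\varrho$ and, for each fixed $t$, the pair $(\mathsf B_t,\mathsf s_t)$.

*(c)* Suppose the triple is consistent, with $\|k^j\|\le C_1$ and $\|R^j-I\|\le C_1$ for all $j$. The only forcing term in (B.2) that contains $\varrho$ is $cb(\kappa^i_s\cdot z)(R^i-I)^*1$. So the argument of (a) gives $\sup|\hat\varrho^j|\le C_2$, where $C_2$ does not depend on any prior bound for $\varrho$.

Let $C_3$ be the bound from (a) for $|\mathsf B_t|$ and $|\mathsf s_t|$ when $\|k^j\|\le C_1+1$ and $\sup|\varrho^j|\le C_2+1$.

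**Step 5: time sharing.** The equation $\mathsf Bk=\mathsf s$ may be singular, but it always has an approximate solution. Fix a small $\epsilon'>0$. If $|\mathsf s|\le C_3$, there is a vector $\mathsf v$ with

$$|\mathsf v|\le C_3/\epsilon',\qquad |\mathsf B\mathsf v-\mathsf s|\le2\epsilon'|\mathsf v|.$$

Indeed, if the least singular value of $\mathsf B$ is at least $\epsilon'$, take $\mathsf v=\mathsf B^{-1}\mathsf s$. Otherwise take a corresponding singular vector of length $|\mathsf s|/\epsilon'$.

Choose a net $\mathsf v_1,\dots,\mathsf v_M$ of this ball, fine enough that the numbers

$$\big(\epsilon'(1+2|\mathsf v_l|)-|\mathsf B\mathsf v_l-\mathsf s|\big)^+$$

never all vanish when $|\mathsf B|,|\mathsf s|\le C_3$. Normalizing them gives a continuous probability vector $p(\mathsf B,\mathsf s)$.

Let $\pi'$ refine $\pi$, and let $\mathbf p$ assign a probability vector to each cell of $\pi'$. On each cell, let $k[\mathbf p]$ take the values $\mathsf v_1,\dots,\mathsf v_M$ in turn, for the fractions of time given by $\mathbf p$. The map $\mathbf p\mapsto k[\mathbf p]$ is continuous into $L^2$.

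Given $(k[\mathbf p],\varrho,c)$, let $\hat{\mathbf p}$ assign to each cell the vector $p(\mathsf B_t,\mathsf s_t)$ at its midpoint. The modulus of continuity in (b) does not depend on $\pi'$. We can therefore fix $\pi'$ so fine that

$$|g_t|\le2\epsilon'(1+|k_t|) \tag{B.5}$$

at every consistent triple that has $\hat{\mathbf p}=\mathbf p$ and obeys the bounds defining $C_3$.

**Step 6: continuation.** With $k=k[\mathbf p]$, define the continuous function

$$\psi(\mathbf p,\varrho,c)=\min_j\min\big\{C_1+1-\|k^j\|,\ \ C_2+1-\sup|\varrho^j|,\ \ \inf\operatorname{spec}\tilde\Gamma^j\big\}.$$

On $\{\psi\ge0\}$, the maps $\hat{\mathbf p}$ and $\hat\varrho$ are continuous, and $\hat\varrho$ has relatively compact range. Where $\varrho=0$ and $c=0$, the map $\hat{\mathbf p}$ equals a constant $\mathbf p^0$. Give it that value on the whole set $\{\varrho=0,\,c=0\}$.

By Dugundji's theorem [10], a continuous map from a closed subset of a metric space into a normed space extends continuously, with values in the convex hull of its range. Extend both maps in this way. Schauder's theorem then gives a fixed point of

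$$(\mathbf p,\varrho,c)\longmapsto\big(\hat{\mathbf p},\ c\hat\varrho,\ \min\{1,(c+\psi)^+\}\big).$$

Suppose $\psi<0$ at this point. Then $c=0$, $\varrho=0$ and $\mathbf p=\mathbf p^0$. Hence $\tilde\Gamma^j=a_j'I$ and $2a_*|k_t|\le\epsilon'(1+2|k_t|)$. For small $\epsilon'$ this forces $\psi>0$, a contradiction.

So $\psi\ge0$, the triple is consistent, and $\Gamma^i_c\succeq0$. By (B.4) and (B.5),

$$\operatorname{res}^c_i\le2\epsilon'\big(\sqrt T+\sqrt N(C_1+1)\big).$$

In Step 5, choose $\epsilon'$ so that this is below both $\delta$ and $c_1\delta/(T\sqrt n)$. Since $\|k^j\|=\|\zeta^j\|_{\mathbb H}$, Lemma 4.2 and estimate (c) give $\psi>0$. The fixed-point equation then forces $c=1$. ∎

### B.4. Proof of Theorem 4.4

First center all variables. Given $\delta$, choose $\pi$ with $|\pi|\le c_1$ and $\|A-\Pi A\|_{\mathbb H}\le\delta$. Take the profile of Proposition 4.3.

For the original objectives with drift $A'$,

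$$\Gamma^i=\Gamma^i_1+\delta I\succeq\delta I,\qquad G^i=G^i_1-\eta^i-2\delta\nu^i.$$

Now replace $A'$ by $A$. Lemmas 4.1 and 4.2 give $\operatorname{res}_i\le C\delta$, with $C$ independent of $\delta$.

Next restore the means. The equations $\mathbb EG^i=0$ form a linear system for the mean rates $\bar\nu^j$. The computation (B.1), with $\Gamma^i$ and $a_i$ in place of $\tilde\Gamma^i$ and $a_i'$, shows that this system is coercive. It therefore has a solution.

Add the deterministic function $\bar\nu^j-K^j(\mathbb EA+b\sum_k\bar\nu^k)$ to $\zeta^j$. This produces those mean rates, and it changes neither the centered processes nor $\Gamma^i$. So we still have $\operatorname{res}_i\le C\delta$.

Finally, approximate each $K^j$ by a Volterra step kernel, closely enough that $\Gamma^i\succeq\frac\delta2I$ and $\operatorname{res}_i\le2C\delta$. Lemma 4.1 gives $\operatorname{gain}_i\le2C^2\delta$, which is at most $\epsilon$ for small $\delta$. ∎
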